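# Hidden linearity and optimal regret for compatible policy classes beyond the log-linear case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider entropy-regularized Markov decision processes (MDPs) on general state and action spaces, with an arbitrary continuously differentiable policy class having $p$ parameters. Our only structural assumption is compatibility: the advantage function of each policy is a linear combination of its scores. We prove that compatibility forces a hidden linear structure. The class determines a set of policies which, in every compatible MDP, consists exactly of the optimal policies for an affine family of costs of dimension at most $p$. Consequently, compatibility alone suffices for exploration. Regret $\widetilde{\mathcal O}\big(p(1-\gamma)^{-2}\sqrt T\big)$ is attainable in $T$ episodes, with no critic, no coverage condition and no lower bound on the Fisher information. The bound involves neither the temperature nor any smoothness constant, and its dependence on $p$ and $T$ is optimal up to logarithms. For regular parametrizations we classify all compatible classes and allow approximation error. The guarantees are statistical, and we do not claim polynomial running time.

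## 1. Introduction

**Overview:** Let $\ell_\theta$ be the log-density of a policy with parameter $\theta\in\mathbb R^p$, and let $\mathcal A^{\ell_\theta}$ be its entropy-regularized advantage function. The class is *compatible* with the MDP if for every $\theta$ there is $w\in\mathbb R^p$ such that

$$\mathcal A^{\ell_\theta}(s,a)=\langle w,\nabla_\theta\ell_\theta(s,a)\rangle\qquad\text{for all }(s,a).\tag{1}$$

This is the exact form of the compatible function approximation of Sutton et al. (1999). Versions of it underlie much of the global theory of policy gradient (PG).

For log-linear policies, (1) is $Q^\pi_\tau$-realizability up to a state-dependent baseline, imposed on the policies of the class. Chen, Šiška and Szpruch (2026) derive linear convergence of the exact gradient flow from such realizability, together with feature conditions at every state. For nonlinear classes, (1) is normally paired with a coverage condition or a lower bound on the Fisher information. These extra hypotheses remove the need to explore.

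This leaves two questions. Which policy classes satisfy (1)? Does (1) by itself allow an optimal policy to be learned from trajectories? We answer the first for regular classes and the second, affirmatively, for every $C^1$ class.

**Outline of the argument:** Write $c$ for the cost, $P$ for the transition kernel and $\tau>0$ for the temperature. We represent a policy by the function $x=c+\tau\ell$, taken modulo the shaping terms $U-\gamma PU$. In this chart the optimal policy is the origin, and the natural gradient flow is $\dot x=-\tau x$. Condition (1) says that the class is tangent to this radial field, so it is a piece of a cone.

A cone that is smooth at its vertex is a linear space. This settles regular classes. In general the vertex is singular, and we use all compatible MDPs at once. Each has its own chart and its own dilations. The orbit of the vertex under all these dilations has dimension at most $p$ and, being an orbit, is smooth at the vertex. It is therefore linear, and it contains the optimal policy of every compatible MDP. We call it the *core* of the class.

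Shaping terms have the same expected discounted sum under every policy. Hence, for $\ell$ in the core, the expected discounted sum of $c+\tau\ell$ under a policy $\pi$ has rank at most $p+1$ as a function of $(\pi,\ell)$. Optimism turns this rank bound into a regret bound.

**Key differences with the log-linear case:** A log-linear class has fixed features, so data collected under different policies constrain vectors in one known space. For a nonlinear class the span of the scores moves with $\theta$. Counting parameters does not help, since a $C^1$ curve can pass through any finite set of policies. Example 3 gives a compatible class with two parameters whose span in the chart has dimension exponential in the horizon. The low-dimensional object has to be extracted from the class.

**Literature review:** Kakade (2001) identified the weights in (1) with the natural gradient. Agarwal et al. (2021) treat smooth classes under a relative condition number bound, and Liu et al. (2020) under uniform Fisher non-degeneracy. Naskar et al. (2026) show that the latter hypothesis, with bounded scores and zero approximation error, forces the objective to be constant. Their replacement still assumes a well-conditioned regression problem.

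The exploring PG methods of Agarwal et al. (2020) and Feng et al. (2021) also need to approximate the values of their exploration bonuses. Exploration without coverage is understood under $Q^\pi$-realizability for all policies (Weisz et al., 2023) and under linear Bellman completeness (Zanette et al., 2020; Golowich and Moitra, 2024; Fan, 2026). Those results concern fixed, known features. We know of no earlier polynomial sample bound for nonlinear classes under (1) alone.

Several of our tools are known.

- The correspondence between policies and costs modulo shaping comes from inverse reinforcement learning (Ng et al., 1999; Ziebart et al., 2010; Cao et al., 2021).
- The straightening of the flow reflects its Hessian structure (Alvarez et al., 2004; Müller and Montúfar, 2024).
- The maximal rank argument in Section 3.3.1 comes from the orbit theorems of Nagano (1966) and Sussmann (1973).
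- The algorithm is an optimistic elimination scheme in the style of Jiang et al. (2017), Dong et al. (2020) and Du et al. (2021). Log-densities stand in for value functions, as in Nachum et al. (2017) and Xie et al. (2024).

The new step is to derive low rank from compatibility.

**Main contributions of this paper:**

1. Every $C^1$ class that is compatible with some MDP has a linear core (Theorem 1).
2. Compatibility alone gives regret $\widetilde{\mathcal O}(p(1-\gamma)^{-2}\sqrt T)$ (Theorem 2).
3. Regular compatible classes are exactly the reparametrized families of optimal policies for affine families of costs (Theorem 3).
4. For regular classes, the regret bound is stable under approximation error (Theorem 4).

## 2. Formulation and the statement of the main results

Fix Polish spaces $S$ and $A$, a probability measure $\mu$ on $A$, a discount factor $\gamma\in[0,1)$ and a temperature $\tau>0$. Put $H=(1-\gamma)^{-1}$. Let $\mathcal B$ be the space of bounded measurable functions on $S\times A$. We write $|\cdot|$ for the supremum norm and $\|\cdot\|$ for the Euclidean norm. A policy $\pi(\mathrm da|s)=e^{\ell(s,a)}\mu(\mathrm da)$ is identified with its log-density, an element of

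$$\mathcal L=\Big\{\ell\in\mathcal B:\int_Ae^{\ell(s,a)}\mu(\mathrm da)=1\text{ for all }s\Big\}.$$

A *model* is a pair $M=(P,c)$ of a transition kernel and a cost with $|c|\le1$. Write $PU(s,a)=\int U(s')P(\mathrm ds'|s,a)$. The value and advantage of $\ell\in\mathcal L$ are

$$V^\ell(s)=\mathbb E_s^\ell\sum_{n\ge0}\gamma^n(c+\tau\ell)(s_n,a_n),\qquad \mathcal A^\ell=c+\tau\ell+\gamma PV^\ell-V^\ell .$$

For any bounded cost $c$, the optimal value $V^*$ is the unique bounded solution of

$$V=-\tau\log\int_Ae^{-(c+\gamma PV)/\tau}\,\mathrm d\mu,\tag{2}$$

and the optimal policy is $\ell^*(P,c)=(V^*-\gamma PV^*-c)/\tau$ (Kerimkulov et al., 2025, Theorem B.1). For a model, $|V^*|\le H$ and $\tau|\ell^*|\le2H$.

A *policy class* is a map $\theta\mapsto\ell_\theta\in\mathcal L$ on a nonempty open set $\Theta\subset\mathbb R^p$ that is $C^1$ as a map into $\mathcal B$.

**Assumption 1 (Compatibility).** For each $\theta\in\Theta$, some $w\in\mathbb R^p$ satisfies (1).

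No bound on $w$ is required, and $\Theta$ may be arbitrarily small.

The learner knows $S,A,\mu,\gamma,\tau$ and the class. It does not know $P$, $c$ or the initial distribution $\rho$. In each episode $t=1,\dots,T$, where $T\ge2$, it chooses a policy $\ell_t\in\mathcal L$ and runs it from $s_0\sim\rho$ for $n_0=\lceil H\log T\rceil$ steps. It observes the states, the actions, and costs $C_n\in[-1,1]$ with conditional mean $c(s_n,a_n)$. Its regret is

$$\operatorname{Reg}(T)=\sum_{t=1}^T\big(V^{\ell_t}(\rho)-V^*(\rho)\big).$$

Throughout, $\delta\in(0,1)$, $\iota=\log(2pHT/\delta)$, and $C$ is a universal constant.

### Arbitrary policy classes

Let $\mathcal M$ be the set of all models for which the given class satisfies Assumption 1.

**Theorem 1 (Hidden linearity).** *Suppose that $\mathcal M\neq\emptyset$. The class determines an integer $r\le p$, a bounded measurable map $\phi:S\times A\to\mathbb R^r$ and a set $\mathcal C\subset\mathcal L$ such that, for every $(P,c)\in\mathcal M$,*

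$$\mathcal C=\big\{\ell^*(P,\,c+\langle\xi,\phi\rangle):\xi\in\mathbb R^r\big\}.$$

The set $\mathcal C$ is the core. It is the same for all compatible models, however different their dynamics, so the learner knows it before collecting any data.

**The algorithm.** The inputs are a set $\mathcal F\subset\mathcal L$ and a tolerance $\eta\in[1/T,1/2]$. Put

$$R=4H^2,\qquad d=p+1,\qquad K=\lceil d\log(1+3dT)\rceil,$$

$$b=2R\sqrt{2\log\big((5T)^K(9H^2T)^p/\delta\big)}+4R\eta\sqrt T .$$

Let $\mathcal G$ be a maximal subset of $\{\ell\in\mathcal F:\tau|\ell|\le3H\}$ whose distinct elements satisfy $\tau|\ell-\ell'|>8H\eta$. From the trajectory of episode $t$ define

$$Z_t(\ell)=\sum_{n<n_0}\gamma^n\big(C_n+\tau\ell(s_n,a_n)\big),\qquad \ell\in\mathcal G .$$

Episodes are grouped into consecutive phases. If the first $t$ episodes form phases $I_1,\dots,I_k$, the last possibly unfinished, set

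$$\operatorname{Res}_t(\ell,v)=\Big(\sum_{j=1}^k\frac1{|I_j|}\Big[\sum_{i\in I_j}(Z_i(\ell)-v)\Big]^2\Big)^{1/2},\qquad \operatorname{Res}_0=0.$$

Each phase has two steps.

1. Among the pairs $(\ell,v)\in\mathcal G\times[-R,R]$ whose current residual is at most $b$, choose one with the smallest $v$. If there is none, play $\mu$ from now on.
2. Play $\ell$ until the residual of $(\ell,v)$ exceeds $5b$.

**Theorem 2 (Compatibility suffices for exploration).** *Let Assumption 1 hold, and run the algorithm with $\mathcal F=\mathcal C$ and $\eta=1/T$. For every $\rho$, with probability at least $1-\delta$, there are at most $K$ phases and*

$$\operatorname{Reg}(T)\le C\,pH^2\iota^{3/2}\sqrt T.\tag{3}$$

In particular, the uniform mixture of the policies played is $\varepsilon$-optimal after $\widetilde{\mathcal O}(p^2H^4\varepsilon^{-2})$ episodes. These policies lie in the core, which need not be contained in the class.

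A bound that is uniform in $\tau$ cannot improve on the factor $p\sqrt T$. Indeed, when $\gamma=0$ a log-linear class is compatible with every linear bandit on its features. Letting $\tau\downarrow0$ then gives a linear bandit algorithm, to which the $\Omega(p\sqrt T)$ lower bound of Dani et al. (2008) applies.

Often the core need not be found, because the class itself can be searched.

**Proposition 1 (Analytic classes).** *Let Assumption 1 hold, let $\Theta$ be connected, and let $\theta\mapsto\ell_\theta$ be real analytic. Suppose that $\ell^*(P,c)=\ell_{\theta^*}$ at a point $\theta^*$ where the rank of the derivative $D\ell_\theta$ attains its maximum over $\Theta$. Then Theorem 2 also holds with $\mathcal F=\{\ell_\theta:\theta\in\Theta\}$.*

Softmax networks with analytic activations and bounded inputs are analytic classes. Redundant parameters are allowed, and the rank is maximal outside a closed null set.

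### Regular policy classes

**Assumption 2 (Regularity).** We have $\Theta=\mathbb R^p$, and there are $B,\beta>0$ such that for all $\theta,\theta',v\in\mathbb R^p$,

$$\|v\|\le B\,|\langle v,\nabla\ell_\theta\rangle|,\qquad |\langle v,\nabla\ell_\theta-\nabla\ell_{\theta'}\rangle|\le\beta\|v\|\|\theta-\theta'\|.$$

By enlarging $\beta$, we take $B^2\beta\ge\tau$.

The first inequality uses a supremum over all of $S\times A$. It does not involve $P$ or $\rho$, and it allows the Fisher information to be singular.

**Theorem 3 (Classification).** *Let Assumption 2 hold. The class is compatible with $(P,c)$ if and only if there are a bounded measurable $\phi:S\times A\to\mathbb R^p$ and a $C^1$ diffeomorphism $\xi$ of $\mathbb R^p$ such that*

$$\ell_\theta=\ell^*\big(P,\,c+\langle\xi(\theta),\phi\rangle\big)\qquad\text{for all }\theta .$$

In the coordinates $\xi$, (1) holds with $w=\tau\xi$. The corresponding weight in Chen et al. (2026) is $\tau(\theta-\boldsymbol\theta(\pi_\theta))$. Thus a change of variables turns their moving target $\boldsymbol\theta(\pi_\theta)$ into a constant.

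**Corollary 1 (All temperatures).** *Let Assumptions 1 and 2 hold, and let the class contain $\mu$. Then the class is compatible with the model at every positive temperature. If $A$ is finite and $\mu$ is uniform, the bound (3) is also attainable for the unregularized regret.*

**Theorem 4 (Approximate compatibility).** *Let Assumption 2 hold. Suppose that*

$$\inf_w|\mathcal A^{\ell_\theta}-\langle w,\nabla\ell_\theta\rangle|<\zeta\quad\text{for all }\theta,\qquad \eta_\zeta:=320H^4B\sqrt{\beta\zeta/\tau}\le\tfrac12 .$$

*Run the algorithm with $\mathcal F=\{\ell_\theta:\theta\in\mathbb R^p\}$ and $\eta=\max(\eta_\zeta,1/T)$. With probability at least $1-\delta$,*

$$\operatorname{Reg}(T)\le CH^2\big(p\,\iota^{3/2}\sqrt T+\sqrt{p\iota}\,\eta_\zeta T\big).$$

**Example 1 (Log-linear policies).** Let $\pi_\theta\propto e^{\langle\theta,g\rangle}\mu$ with $\|g\|\le1$. The score is $g$ minus its mean under $\pi_\theta$, and it is $1$-Lipschitz in $\theta$. Moreover,

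$$|\langle v,\nabla\ell_\theta\rangle|\ge\tfrac12\sup_{s,a,a'}\langle v,g(s,a)-g(s,a')\rangle .$$

So Assumption 2 holds for any bounded features, once the directions that do not affect the policy are removed.

**Example 2 (Planning in an imperfect simulator).** Let $(\bar P,\bar c)$ be any model, let $g:S\times A\to\mathbb R^p$ be bounded and measurable, and put

$$\ell_\theta=\ell^*(\bar P,\,\bar c+\langle\theta,g\rangle).$$

Tuning the cost of an inexact planner in this way is proposed by Gros and Zanon (2020). The class is compatible with every model of the form

$$P(\mathrm ds'|s,a)=\bar P(\mathrm ds'|s,a)+\sum_{i=1}^pg_i(s,a)\psi_i(\mathrm ds'),\qquad c=\bar c+\langle\omega,g\rangle,$$

where the vector $\omega$ and the finite signed measures $\psi_i$ are unknown (see Section 3.4). If $\bar P$ and $\bar c$ do not depend on the action, the class is log-linear and the models have the form used in Example 1 of Chen et al. (2026). In general the class is nonlinear and $\bar P$ is unrestricted.

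### Example of a singular class

**Example 3 (A cone of exponential span).** Let $P$ describe a deterministic binary tree of depth $n\ge2$ with absorbing leaves. Let $\mu$ be uniform and $\gamma=1-1/n$. Let $c_j$ equal $-1$ at leaf $j$ and $0$ elsewhere. Choose a smooth curve $h:\mathbb R\to\mathcal B$ through all the $c_j$, and put

$$\ell_\theta=\ell^*\big(P,\theta_1h(\theta_2)\big),\qquad\theta\in\mathbb R^2 .$$

This class is compatible with $(P,0)$, but its image in the chart spans at least $2^n-1$ dimensions (see Section 3.4). So regularity cannot be dropped from Theorem 3.

The class also contains the optimal policy of every model $(P,c_j)$. For small $\tau$, learning an unknown one of these models requires finding leaf $j$, which takes order $2^n$ episodes. So in Theorem 2, compatibility cannot be replaced by the assumption that the class contains the optimal policy.

## 3. Proofs

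### 3.1. Basic notation and definitions

Let

$$E=\Big\{f\in\mathcal B:\int f(s,a)\mu(\mathrm da)=0\text{ for all }s\Big\}.$$

For a policy $\pi$, let $\pi f(s)=\int f(s,a)\pi(\mathrm da|s)$ and $P_\pi U=\pi(PU)$. The operator $I-\gamma P_\pi$ has an inverse of norm at most $H$.

A *shaping term* is a function $\Delta_PU=U-\gamma PU$, with $U$ bounded and measurable on $S$. It satisfies $\pi(\Delta_PU)=(I-\gamma P_\pi)U$. Define

$$\Pi_Pf=f-\Delta_P(I-\gamma P_\mu)^{-1}\mu f,\qquad \Phi_M(\ell)=\Pi_P(c+\tau\ell).$$

We will use the identity $1+(1+\gamma)H=2H$ several times.

### 3.2. Basic results on entropy regularized MDPs

**Lemma 1 (The chart).** *Let $M=(P,c)$ be a model.*

*(a) The map $\Pi_P$ is a projection onto $E$ of norm at most $2H$. Its kernel is the space of shaping terms.*

*(b) If $\pi h=0$ for some policy $\pi$, then $|h|\le2H|\Pi_Ph|$.*

*(c) For $c'\in\mathcal B$ and $\ell\in\mathcal L$, we have $\ell=\ell^*(P,c')$ if and only if $\Pi_P(c'+\tau\ell)=0$.*

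*(d) The map $\Phi_M:\mathcal L\to E$ is a bijection. Its inverse $\Psi_M(x)=\ell^*(P,c-x)$ is real analytic from $E$ to $\mathcal B$, and*

$$\tau|\ell-\ell'|\le2H|\Phi_M(\ell)-\Phi_M(\ell')|.\tag{4}$$

*(e) Put $F(\theta)=\Phi_M(\ell_\theta)$. Then $DF(\theta)$ and $D\ell_\theta$ have the same kernel, and Assumption 1 is equivalent to*

$$F(\theta)\in\operatorname{range}DF(\theta)\qquad\text{for all }\theta\in\Theta.\tag{5}$$

*Proof.* (a) The definition gives $\mu(\Pi_Pf)=0$, $\Pi_P\Delta_P=0$, and $\Pi_Pf=f$ for $f\in E$. Also $f-\Pi_Pf$ is a shaping term of norm at most $(1+\gamma)H|f|$.

(b) Write $h=\Pi_Ph+\Delta_PU$. Applying $\pi$ gives $(I-\gamma P_\pi)U=-\pi(\Pi_Ph)$, so $|U|\le H|\Pi_Ph|$.

(c) If $\ell=\ell^*(P,c')$, then $c'+\tau\ell$ is $\Delta_P$ applied to the optimal value. Conversely, let $c'+\tau\ell=\Delta_PU$. The normalization of $\ell$ then says that $U$ solves (2) with cost $c'$. Hence $\ell=\ell^*(P,c')$.

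(d) Bijectivity and the formula for $\Psi_M$ follow from (c). Let $V_x$ solve (2) with cost $c-x$, so that $\tau\Psi_M(x)=\Delta_PV_x-c+x$. The right side of (2) is $\gamma$-Lipschitz in $V$ and $1$-Lipschitz in the cost. Thus $|V_x-V_{x'}|\le H|x-x'|$, which gives (4).

The map

$$(x,U)\mapsto U+\tau\log\int e^{-(c-x+\gamma PU)/\tau}\,\mathrm d\mu$$

is real analytic. Its derivative in $U$ has the form $I-\gamma P_\pi$ and is invertible. The implicit function theorem for analytic maps of Banach spaces (Whittlesey, 1965) shows that $x\mapsto V_x$ is analytic.

(e) We have $DF(\theta)v=\tau\Pi_P\langle v,\nabla\ell_\theta\rangle$ and $\mathcal A^\ell=c+\tau\ell-\Delta_PV^\ell$. Therefore

$$DF(\theta)(w/\tau)-F(\theta)=\Pi_P\big(\langle w,\nabla\ell_\theta\rangle-\mathcal A^{\ell_\theta}\big).\tag{6}$$

Both the scores and the advantage have mean zero under the policy $\ell_\theta$. Both claims now follow from (b). ∎

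By (c), for every $f\in\mathcal B$,

$$\Phi_M\big(\ell^*(P,c+f)\big)=-\Pi_Pf.\tag{7}$$

**Lemma 2 (A smooth cone is flat).** *Let $F$ be a $C^1$ map from a neighbourhood of $u_0\in\mathbb R^n$ to $E$, with $F(u_0)=0$. Put $L=\operatorname{range}DF(u_0)$. Suppose that $\operatorname{rank}DF(u)\le\dim L$ and $F(u)\in\operatorname{range}DF(u)$ for all $u$. Then $F$ maps some open neighbourhood of $u_0$ onto a neighbourhood of $0$ in $L$.*

*Proof.* Let $\Lambda$ be a bounded projection of $E$ onto $L$. Then $\Lambda F$ is a submersion at $u_0$. So there are $C^1$ coordinates $(y,z)$ centred at $u_0$, ranging over a product of balls, with $y=\Lambda F\in L$.

Since $\Lambda\partial_yF$ is the identity, the rank bound shows that $DF$ and $\partial_yF$ have the same range. It also follows that $\Lambda$ is injective on this range. As $\Lambda\partial_zF=0$, we get $\partial_zF=0$. Hence $F=y+\chi(y)$, where $\Lambda\chi=0$, $\chi(0)=0$ and $D\chi(0)=0$.

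The vectors $y+\chi(y)$ and $y+D\chi(y)y$ both lie in the range of $DF$, and they have the same image under $\Lambda$. So $\chi(y)=D\chi(y)y$. Consequently $t\mapsto\chi(ty)/t$ is constant on $(0,1]$. Its limit at $t=0$ is zero, so $\chi=0$. ∎

### 3.3. Proof of the main results

#### 3.3.1. Proof of Theorem 1

For $N\in\mathcal M$ and $\lambda\in\mathbb R$, define the dilation

$$\sigma_N^\lambda(\ell)=\Psi_N\big(\lambda\Phi_N(\ell)\big).$$

This expression is jointly analytic in $(\lambda,\ell)\in\mathbb R\times\mathcal B$. On $\mathcal L$ we have $\sigma_N^\lambda\sigma_N^{\lambda'}=\sigma_N^{\lambda\lambda'}$ and $\sigma_N^1=\mathrm{id}$. The map $\sigma_N^0$ sends every policy to the optimal policy of $N$.

A nonempty subset of $\mathcal L$ that is invariant under all dilations therefore contains all these optimal policies. So there is a smallest such set, and we define $\mathcal C$ to be this set.

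A *word map based at $\ell$* is an analytic map $\Gamma:\mathbb R^n\to\mathcal B$ of the form

$$\Gamma(\lambda)=\sigma_{N_n}^{\lambda_n}\cdots\sigma_{N_1}^{\lambda_1}(\ell),\qquad N_1,\dots,N_n\in\mathcal M.$$

**Step 1: word maps based at an optimal policy have rank at most $p$.** Choose $\theta_0$ at which $D\ell_\theta$ has its largest rank $q\le p$. Choose a linear map $J:\mathbb R^q\to\mathbb R^p$ with $D\ell_{\theta_0}J$ injective. Put $\tilde\ell_u=\ell_{\theta_0+Ju}$ for $u$ in a small ball $W$ around $0$. Then $D\tilde\ell_u$ is injective. By maximality of $q$, it has the same range as $D\ell_{\theta_0+Ju}$.

Fix $N\in\mathcal M$ and put $F_N(u)=\Phi_N(\tilde\ell_u)$. By Lemma 1(e), there is a unique $v_N(u)$ with

$$DF_N(u)v_N(u)=F_N(u).$$

The field $v_N$ is continuous, because $DF_N$ is continuous and injective. By Peano's theorem, $\dot u=v_N(u)$ has local solutions in both time directions. Along any of them $F_N(u_t)=e^tF_N(u_0)$, that is,

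$$\tilde\ell_{u_t}=\sigma_N^{e^t}(\tilde\ell_{u_0}).$$

Let $\Gamma$ be a word map based at $\tilde\ell_0$. It involves finitely many fields $v_N$, each bounded near $0$. So $\Gamma(\lambda)\in\tilde\ell(W)$ for all $\lambda$ near $(1,\dots,1)$.

Let $\Lambda:\mathcal B\to\mathbb R^{q+1}$ be bounded and linear. The set $\Lambda\tilde\ell(W)$ is a $C^1$ image of a $q$-dimensional ball, so it is Lebesgue null. Hence $\Lambda\Gamma$ is nowhere a submersion near $(1,\dots,1)$. All minors of order $q+1$ of $D(\Lambda\Gamma)$ therefore vanish on an open set. They are analytic, so they vanish on $\mathbb R^n$. As $\Lambda$ was arbitrary, $D\Gamma$ has rank at most $q$ everywhere.

Now take $N_1=M$ and fix $\lambda_1=0$. This gives the same rank bound for every word map based at the optimal policy of $M\in\mathcal M$.

**Step 2: a smooth piece of the core through the vertex.** Fix $M\in\mathcal M$, and identify $\mathcal L$ with $E$ by means of $\Phi_M$. The optimal policy of $M$ becomes $0$, and $\sigma_M^\lambda x=\lambda x$. Each $\sigma_N^\lambda x$ is analytic in $(\lambda,x)$, and $\sigma_N^\lambda$ is a diffeomorphism of $E$ when $\lambda\ne0$. Put

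$$X_N(x)=\partial_\lambda\sigma_N^\lambda x\big|_{\lambda=1}.$$

The curves $t\mapsto\sigma_N^{e^t}x$ are the integral curves of this analytic vector field.

Let $r\le p$ be the largest rank of any word map based at $0$, at any point. Suppose that $\Gamma$ attains it at $\alpha\in\mathbb R^n$. Rank is lower semicontinuous, so we may assume that every $\alpha_i\ne0$. Choose a linear map $J':\mathbb R^r\to\mathbb R^n$ with $D\Gamma(\alpha)J'$ injective, and set

$$\varphi(u)=\sigma_{N_1}^{1/\alpha_1}\cdots\sigma_{N_n}^{1/\alpha_n}\,\Gamma(\alpha+J'u).$$

Then $\varphi$ takes values in $\mathcal C$, $\varphi(0)=0$, and $D\varphi(u)$ is injective for $u$ in a ball $W'$ around $0$.

For $N\in\mathcal M$, the map $(\lambda,u)\mapsto\sigma_N^\lambda\varphi(u)$ is a word map based at $0$ composed with an affine map. Its rank is therefore at most $r$. Evaluating its derivative at $\lambda=1$ gives

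$$X_N(\varphi(u))\in\operatorname{range}D\varphi(u),\qquad u\in W',\ N\in\mathcal M.\tag{8}$$

**Step 3: the core is linear.** Since $X_M(x)=x$, Lemma 2 applies to $\varphi$ on $W'$. Thus $\varphi$ maps an open neighbourhood of $0$ onto a neighbourhood of $0$ in $L_M:=\operatorname{range}D\varphi(0)$. The core is invariant under $x\mapsto\lambda x$, so $L_M\subset\mathcal C$.

By (8), $X_N(y)\in L_M$ for all $y\in L_M$ near $0$. Uniqueness of integral curves gives $\sigma_N^\lambda y\in L_M$ for $(\lambda,y)$ near $(1,0)$ in $\mathbb R\times L_M$. The map $(\lambda,y)\mapsto\sigma_N^\lambda y$ modulo $L_M$ is analytic, so it vanishes on all of $\mathbb R\times L_M$.

Hence $L_M$ is invariant under all dilations, and minimality gives $\mathcal C\subset L_M$. In the original notation,

$$\Phi_M(\mathcal C)=L_M\text{ is a linear space of dimension at most }p,\quad\text{for every }M\in\mathcal M.\tag{9}$$

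**Step 4: common features.** Fix $M_0\in\mathcal M$ and a basis $e_1,\dots,e_r$ of $L_{M_0}$. Put $\phi_i=D\Psi_{M_0}(0)e_i$.

For $M=(P,c)\in\mathcal M$, the diffeomorphism $\Phi_M\Psi_{M_0}$ of $E$ maps $L_{M_0}$ onto $L_M$. So does its derivative at $0$, which is $\tau\Pi_PD\Psi_{M_0}(0)$. The functions $\Pi_P\phi_i$ therefore form a basis of $L_M$. The theorem follows from (7) and (9). ∎

#### 3.3.2. Proof of Theorem 2 and Proposition 1

We analyse the algorithm once, in a form that also covers approximation error.

**Proposition 2.** *Let $M$ be the true model. Suppose that there is a subspace $L\subset E$ with $\dim L\le p$ such that:*

*(i) $\operatorname{dist}(\Phi_M(\ell),L)\le\eta$ for every $\ell\in\mathcal F$ with $\tau|\ell|\le3H$;*

*(ii) $|\Phi_M(\ell^\circ)|\le\eta$ for some $\ell^\circ\in\mathcal F$.*

*Then, with probability at least $1-\delta$, there are at most $K$ phases and*

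$$\operatorname{Reg}(T)\le8b\sqrt{KT}+H\eta T\le CH^2\big(p\,\iota^{3/2}\sqrt T+\sqrt{p\iota}\,\eta T\big).$$

*Proof.* **Step 1: the net.** For $\ell\in\mathcal G$ choose $x_\ell\in L$ within $\eta$ of $\Phi_M(\ell)$. Since $|c+\tau\ell|\le4H$, we have $|x_\ell|\le8H^2+\eta$. By (4), the points $x_\ell$ are more than $2\eta$ apart. Comparing volumes in $L$ gives

$$\#\mathcal G\le(9H^2/\eta)^p\le(9H^2T)^p.$$

By (ii) and (4), $\tau|\ell^\circ-\ell^*|\le2H\eta$, so $\tau|\ell^\circ|\le3H$. Maximality of $\mathcal G$ then gives $\ell'\in\mathcal G$ with $\tau|\ell'-\ell^*|\le10H\eta$.

**Step 2: low rank.** Put $J_\pi(f)=\mathbb E^\pi_\rho\sum_n\gamma^nf(s_n,a_n)$. Then $|J_\pi(f)|\le H|f|$. By telescoping, $J_\pi(\Delta_PU)=\int U\,\mathrm d\rho$ for every $\pi$.

For $(\ell,v)\in\mathcal G\times[-R,R]$, write $c+\tau\ell=\Phi_M(\ell)+\Delta_PU_\ell$ and set

$$y_{\ell,v}=x_\ell+(1-\gamma)\Big(\int U_\ell\,\mathrm d\rho-v\Big).$$

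These functions lie in $L+\mathbb R\mathbf 1$, which has dimension at most $d$. For every $\pi$,

$$\big|J_\pi(c+\tau\ell)-v-J_\pi(y_{\ell,v})\big|\le H\eta,\qquad |J_\pi(y_{\ell,v})|\le3R.\tag{10}$$

Since $c+\tau\ell^*=\Delta_PV^*$, we also have

$$|J_\pi(c+\tau\ell')-V^*(\rho)|\le10H^2\eta.\tag{11}$$

**Step 3: concentration.** Let $\pi_t$ be the policy of episode $t$. We have $|Z_t(\ell)|\le R$. The conditional mean of $Z_t(\ell)$ given the past differs from $J_{\pi_t}(c+\tau\ell)$ by at most $R\gamma^{n_0}\le R\eta$. Let $e_t(\ell)$ be $Z_t(\ell)$ minus this conditional mean.

Fix $\ell\in\mathcal G$, a deterministic partition of some $\{1,\dots,t\}$ into intervals $I_1,\dots,I_k$ with $k\le K$, and a unit vector $z\in\mathbb R^k$. The Azuma–Hoeffding inequality gives

$$\mathbb P\Big(\sum_jz_j|I_j|^{-1/2}\sum_{i\in I_j}e_i(\ell)>u\Big)\le e^{-u^2/(2R^2)}.$$

There are at most $T^K$ such partitions. The unit sphere has a $\frac12$-net of size at most $5^K$, and the norm of a vector is at most twice its largest inner product with the net. A union bound shows that, with probability at least $1-\delta$,

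$$\Big(\sum_j\frac1{|I_j|}\Big[\sum_{i\in I_j}e_i(\ell)\Big]^2\Big)^{1/2}\le b-4R\eta\sqrt T$$

for all these partitions and all $\ell\in\mathcal G$. We work on this event.

Put $\|y\|_t^2=\sum_{i\le t}J_{\pi_i}(y)^2$. The residual is the Euclidean norm of the projection of $(Z_i(\ell)-v)_{i\le t}$ onto the sequences that are constant on each phase. The sequence $(J_{\pi_i}(y))_{i\le t}$ is already constant on each phase. So (10), (11) and the triangle inequality give, throughout the first $K$ phases,

$$\big|\operatorname{Res}_t(\ell,v)-\|y_{\ell,v}\|_t\big|\le b,\qquad\operatorname{Res}_t\big(\ell',V^*(\rho)\big)\le b.\tag{12}$$

In particular, a feasible pair exists at the start of each phase $k\le K$. The chosen pair $(\ell^{(k)},v_k)$ satisfies $v_k\le V^*(\rho)$. Write $y_k=y_{\ell^{(k)},v_k}$.

**Step 4: the number of phases.** Suppose that $K$ phases end by the stopping rule, at times $t_1<\dots<t_K$. Put $t_0=0$. By (12),

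$$\|y_k\|_{t_{k-1}}\le2b,\qquad\|y_k\|_{t_k}>4b.$$

Among $y_1,\dots,y_K$ choose a basis of their span with maximal volume. By Cramer's rule, every $y_k$ has coordinates in $[-1,1]$ in this basis. We identify $y_k$ with its coordinate vector. By (10), the functional $J_{\pi_i}$ is represented by a vector $u_i$ with entries bounded by $3R$.

Let $\Sigma_t=(b^2/d)I+\sum_{i\le t}u_iu_i^\top$. Since $\Sigma_{t_k}\succeq\Sigma_{t_{k-1}}$,

$$\frac{\det\Sigma_{t_k}}{\det\Sigma_{t_{k-1}}}\ge\frac{y_k^\top\Sigma_{t_k}y_k}{y_k^\top\Sigma_{t_{k-1}}y_k}>\frac{16b^2}{5b^2}>3.$$

On the other hand, the arithmetic–geometric mean inequality and $b\ge2R$ give

$$\frac{\det\Sigma_{t_K}}{\det\Sigma_0}\le\big(1+9R^2dT/b^2\big)^d\le(1+3dT)^d\le e^K.$$

This is a contradiction, so there are at most $K$ phases.

**Step 5: the regret.** Let $t$ be the last episode of phase $k$. Then $\operatorname{Res}_{t-1}(\ell^{(k)},v_k)\le5b$. By (10) and (12), $\|y_k\|_t\le6b+3R\le8b$. It follows that

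$$|I_k|^{1/2}\,|J_{\pi_t}(y_k)|\le8b.$$

Since $\pi_t$ is the policy $\ell^{(k)}$, (10) also gives

$$V^{\ell^{(k)}}(\rho)-V^*(\rho)\le J_{\pi_t}(c+\tau\ell^{(k)})-v_k\le|J_{\pi_t}(y_k)|+H\eta.$$

Phase $k$ therefore contributes at most $8b|I_k|^{1/2}+H\eta|I_k|$ to the regret. Summing and applying the Cauchy–Schwarz inequality proves the first bound. The second follows from $K\le Cp\iota$ and $b\le CH^2(\sqrt p\,\iota+\eta\sqrt T)$. ∎

*Proof of Theorem 2.* By (9), Proposition 2 applies with $\mathcal F=\mathcal C$, $L=L_M$ and $\ell^\circ=\ell^*(P,c)$. ∎

*Proof of Proposition 1.* By Lemma 1(e), the map $F(\theta)=\Phi_M(\ell_\theta)$ satisfies the hypotheses of Lemma 2 at $\theta^*$. So it maps a neighbourhood of $\theta^*$ into $L=\operatorname{range}DF(\theta^*)$. Analyticity and connectedness give $F(\Theta)\subset L$. Now apply Proposition 2. ∎

#### 3.3.3. Proof of Theorems 3 and 4

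Put $F(\theta)=\Phi_M(\ell_\theta)$ and

$$m=\frac{\tau}{2HB},\qquad\kappa=2H\tau\beta,\qquad a=\frac{m^2}{4\kappa}=\frac{\tau}{32H^3B^2\beta}\le1.$$

By Assumption 2 and Lemma 1(a,b), $|DF(\theta)v|\ge m\|v\|$ and $DF$ is $\kappa$-Lipschitz.

**Lemma 3 (Stable flatness).** *Let $0<\varepsilon\le a/9$, and suppose that $\operatorname{dist}(F(\theta),\operatorname{range}DF(\theta))<\varepsilon$ for all $\theta$. Then there are a parameter $\theta^\circ$ with $|F(\theta^\circ)|\le2\varepsilon$ and a subspace $L$ of dimension $p$ such that, for every $\varrho\ge1$,*

$$|F(\theta)|\le\varrho\quad\Longrightarrow\quad\operatorname{dist}(F(\theta),L)\le5\varrho\sqrt{\varepsilon/a}.$$

*Proof.* The condition $|DF(\theta)v-F(\theta)|<\varepsilon$ is open in $\theta$ and convex in $v$. A partition of unity therefore gives a smooth field $v(\theta)$ that satisfies it everywhere. Let $\theta_t$ solve $\dot\theta_t=-v(\theta_t)$ with initial value $\theta$. Variation of constants gives

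$$|F(\theta_t)-e^{-t}F(\theta)|\le\varepsilon.\tag{13}$$

Hence $\|v(\theta_t)\|\le(|F(\theta)|+2\varepsilon)/m$, and the flow exists for all $t\ge0$. By (13), some $\theta^\circ$ has $|F(\theta^\circ)|\le2\varepsilon$. Put $L=\operatorname{range}DF(\theta^\circ)$.

Let $W$ be the open ball of radius $m/\kappa$ around $\theta^\circ$. For $\vartheta$ in its closure, Taylor's formula gives

$$|F(\vartheta)-F(\theta^\circ)|\ge\frac m2\|\vartheta-\theta^\circ\|,\qquad \operatorname{dist}(F(\vartheta),L)\le2\varepsilon+\frac\kappa2\|\vartheta-\theta^\circ\|^2.\tag{14}$$

In particular, $|F|\ge2a-2\varepsilon>a$ on $\partial W$.

We claim that all trajectories enter this one ball. Consider

$$\Omega=\{(\theta,t):t\ge0,\ e^{-t}|F(\theta)|<a-\varepsilon\}.$$

This set is path connected: one may increase $t$ freely, and any two parameters are joined by a segment at a sufficiently large $t$. By (13), the continuous map $(\theta,t)\mapsto\theta_t$ avoids $\partial W$ on $\Omega$. It sends $(\theta^\circ,0)\in\Omega$ into $W$. Hence it sends all of $\Omega$ into $W$.

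Now let $|F(\theta)|\le\varrho$, and choose $t\ge0$ with $e^{-t}\varrho=\sqrt{a\varepsilon}$. Then $(\theta,t)\in\Omega$, and

$$|F(\theta_t)-F(\theta^\circ)|\le\sqrt{a\varepsilon}+3\varepsilon\le2\sqrt{a\varepsilon}.$$

By (14),

$$\operatorname{dist}(F(\theta_t),L)\le2\varepsilon+\frac{2\kappa}{m^2}\cdot4a\varepsilon=4\varepsilon.$$

Finally, (13) gives $\operatorname{dist}(F(\theta),L)\le5\varepsilon e^t=5\varrho\sqrt{\varepsilon/a}$. ∎

*Proof of Theorem 4.* Put $\varepsilon=2H\zeta$. Then $\eta_\zeta=40H^2\sqrt{\varepsilon/a}$, so $\eta_\zeta\le\frac12$ implies $\varepsilon\le a/9$ and $2\varepsilon\le\eta_\zeta$. By (6) and Lemma 1(a), Lemma 3 applies.

If $\tau|\ell_\theta|\le3H$, then $|F(\theta)|\le8H^2$. Taking $\varrho=8H^2$ gives $\operatorname{dist}(F(\theta),L)\le\eta_\zeta$. Both hypotheses of Proposition 2 therefore hold. ∎

*Proof of Theorem 3.* Suppose that the class has the stated form. By (7), $F(\theta)=-\langle\xi(\theta),\Pi_P\phi\rangle$. Then $DF(\theta)v=F(\theta)$ for $v=D\xi(\theta)^{-1}\xi(\theta)$, which gives (5).

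Conversely, suppose that (5) holds. Lemma 3 then applies for arbitrarily small $\varepsilon$. So any $p+1$ values of $F$ are arbitrarily close to a $p$-dimensional subspace. Linear independence is an open condition, so these values are linearly dependent. Thus $F$ takes values in a subspace $L$ of dimension at most $p$. The dimension equals $p$ because $DF$ is injective.

By Hadamard's theorem, a $C^1$ map of $\mathbb R^p$ to itself whose derivative has a uniformly bounded inverse is a diffeomorphism. Hence $F:\mathbb R^p\to L$ is a diffeomorphism. Let $\phi_1,\dots,\phi_p$ be a basis of $L$, and define $\xi$ by $F=-\langle\xi,\phi\rangle$. Lemma 1(d) gives the stated form. ∎

*Proof of Corollary 1.* By the preceding proof, $F(\theta)=\Pi_Pc+\tau\Pi_P\ell_\theta$ lies in $L$, and $DF(\theta)$ maps onto $L$. Evaluating $F$ where $\ell_\theta=0$ shows that $\Pi_Pc\in L$. Hence $\Pi_P\ell_\theta\in L$ for all $\theta$.

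For $\tau'>0$, the map $\theta\mapsto\Pi_Pc+\tau'\Pi_P\ell_\theta$ therefore takes values in $L$, and its derivative maps onto $L$. This is (5) at temperature $\tau'$.

For finite $A$ with at least two elements, apply Theorem 2 at $\tau'=1/(T\log\#A)$. At this temperature, regularization increases each value by an amount in $[0,H/T]$. So the unregularized regret exceeds the regularized regret by at most $H$. ∎

### 3.4. Details for Examples 2 and 3

In Example 2, the class is analytic by Lemma 1(d) and (7). Lemma 1(c) gives

$$\Pi_{\bar P}\big(\bar c+\langle\theta,g\rangle+\tau\ell_\theta\big)=0,$$

and differentiating gives $\tau\Pi_{\bar P}\nabla\ell_\theta=-\Pi_{\bar P}g$. Let $V$ be the value of $\ell_\theta$ in the true model, and put $\psi(V)=(\int V\,\mathrm d\psi_i)_{i\le p}$. Then

$$\mathcal A^{\ell_\theta}=\big(\bar c+\langle\theta,g\rangle+\tau\ell_\theta\big)-\Delta_{\bar P}V+\langle\omega-\theta+\gamma\psi(V),g\rangle.$$

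Take $w=\tau(\theta-\omega-\gamma\psi(V))$. The function $\mathcal A^{\ell_\theta}-\langle w,\nabla\ell_\theta\rangle$ lies in the kernel of $\Pi_{\bar P}$, and it has mean zero under $\ell_\theta$. By Lemma 1(b), it vanishes.

In Example 3, (7) gives $F(\theta)=-\theta_1\Pi_Ph(\theta_2)$ for the model $(P,0)$. So $F=\theta_1\partial_{\theta_1}F$, which gives (5). If $\sum_j\alpha_jc_j$ is a shaping term, its discounted sum is the same along every path from the root. This forces all the $\alpha_j$ to be equal. Hence the functions $\Pi_Pc_j$ span at least $2^n-1$ dimensions.

## 4. Conclusion

Under entropy regularization, the optimal policies of all MDPs compatible with a $p$-parameter class belong to one family of optimal policies for an affine space of costs. This explains what compatibility means for nonlinear parametrizations. It also shows that coverage and Fisher non-degeneracy are not needed for sample-efficient learning.

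Three limitations remain. The algorithm solves $\mathcal O(p\log(pT))$ global optimization problems, and for singular classes it uses the core, for which we give no efficient construction. Approximation error is treated only for regular classes, and in the supremum norm. Finally, at $\tau=0$ the dilations become translations and Lemma 2 no longer applies. We do not know whether unregularized compatibility alone suffices for every differentiable class.

## References

- A. Agarwal, M. Henaff, S. Kakade and W. Sun (2020). PC-PG: Policy cover directed exploration for provable policy gradient learning. *NeurIPS*.
- A. Agarwal, S. Kakade, J. Lee and G. Mahajan (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR* 22.
- F. Alvarez, J. Bolte and O. Brahic (2004). Hessian Riemannian gradient flows in convex programming. *SIAM J. Control Optim.* 43.
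- H. Cao, S. Cohen and Ł. Szpruch (2021). Identifiability in inverse reinforcement learning. *NeurIPS*.
- Z. Chen, D. Šiška and Ł. Szpruch (2026). Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. arXiv:2605.24939.
- V. Dani, T. Hayes and S. Kakade (2008). Stochastic linear optimization under bandit feedback. *COLT*.
- K. Dong, J. Peng, Y. Wang and Y. Zhou (2020). Root-n-regret for learning in Markov decision processes with function approximation and low Bellman rank. *COLT*.
- S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun and R. Wang (2021). Bilinear classes: A structural framework for provable generalization in RL. *ICML*.
- C. Fan (2026). Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768.
- F. Feng, W. Yin, A. Agarwal and L. Yang (2021). Provably correct optimization and exploration with non-linear policies. *ICML*.
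- N. Golowich and A. Moitra (2024). Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. *COLT*.
- S. Gros and M. Zanon (2020). Data-driven economic NMPC using reinforcement learning. *IEEE Trans. Automat. Control* 65.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
- S. Kakade (2001). A natural policy gradient. *NeurIPS*.
- B. Kerimkulov, J.-M. Leahy, D. Šiška, Ł. Szpruch and Y. Zhang (2025). A Fisher–Rao gradient flow for entropy-regularised Markov decision processes in Polish spaces. *Found. Comput. Math.*
- Y. Liu, K. Zhang, T. Başar and W. Yin (2020). An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods. *NeurIPS*.
- J. Müller and G. Montúfar (2024). Geometry and convergence of natural policy gradient methods. *Information Geometry* 7.
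- O. Nachum, M. Norouzi, K. Xu and D. Schuurmans (2017). Bridging the gap between value and policy based reinforcement learning. *NeurIPS*.
- T. Nagano (1966). Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan* 18.
- A. Naskar, S. Ganesh, N. Saxena, W. U. Mondal and V. Aggarwal (2026). Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization. arXiv:2612.38297.
- A. Ng, D. Harada and S. Russell (1999). Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*.
- H. Sussmann (1973). Orbits of families of vector fields and integrability of distributions. *Trans. Amer. Math. Soc.* 180.
- R. Sutton, D. McAllester, S. Singh and Y. Mansour (1999). Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*.
- G. Weisz, A. György and C. Szepesvári (2023). Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. *NeurIPS*.
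- E. Whittlesey (1965). Analytic functions in Banach spaces. *Proc. Amer. Math. Soc.* 16.
- T. Xie, D. Foster, A. Krishnamurthy, C. Rosset, A. Awadallah and A. Rakhlin (2024). Exploratory preference optimization: Harnessing implicit Q\*-approximation for sample-efficient RLHF. arXiv:2405.21046.
- A. Zanette, A. Lazaric, M. Kochenderfer and E. Brunskill (2020). Learning near optimal policies with low inherent Bellman error. *ICML*.
- B. Ziebart, J. Bagnell and A. Dey (2010). Modeling interaction via the principle of maximum causal entropy. *ICML*.
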